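# Minimax Rates for Fenchel-Young Losses: Margins, Curvature, and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Every generalized entropy induces a convex Fenchel-Young loss, and some of these losses have a separation margin. We determine the statistical value of that margin. For every entropy, we find the minimax excess risk relative to linear scores up to universal constants, with no assumption on the distribution, the features or the weights. With $D$ parameters, $n$ examples and failure probability $\delta$, the rate is $\varepsilon\,(m(\varepsilon)+\kappa(\varepsilon))$ at $\varepsilon=(D+\log(1/\delta))/n$. Here $m$ is a margin and $\kappa$ is a curvature, both read directly from the entropy. In particular, a separable entropy admits the parametric rate if and only if its loss is mixable and has a separation margin. For sparsemax the rate is $\varepsilon$, whatever the number of labels. Our learners run in time polynomial in the input size and in $1/\delta$.

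## 1 Introduction

The choice of a loss affects both what a classifier predicts and how much data it needs. Blondel, Martins and Niculae (2019) clarified the first effect. They built convex losses from generalized entropies, obtaining the logistic and sparsemax losses as members of one family. For separable entropies, they proved that predictions are **sparse** exactly when the loss has a **separation margin**.

Their interest in margins came from generalization theory, but they left the second effect open. Does a margin make a probabilistic loss easier to learn, and by how much? Classical margin bounds do not settle this, because they also involve the norms of the weights and features. Without such norms, fast rates have been obtained one loss at a time, for instance for the squared loss (Forster and Warmuth, 2002) and the binary logistic loss (Qian et al., 2024).

We answer the question for all entropies at once. Our contributions are as follows.

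- We define the margin and the curvature of an entropy **at a given scale**, and relate them to separation margins and mixability (§2).
- We show that these two quantities **determine the minimax excess risk**, in expectation and with high probability. The constants do not depend on the entropy or on the number of labels (§3).
- We attain the optimal expected risk in polynomial time, using two draws from a Gibbs posterior (§4).
- We attain the optimal dependence on the confidence level, with no extra logarithm, even though the loss is unbounded and the model may be misspecified (§5).

**Notation.** We write $\triangle^d$ for the probability simplex, with $d\ge2$, and $e_k$ for its vertices. Shannon's entropy is $\mathsf H^{\mathrm s}$, and $\mathrm{hel}^2(p,q):=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. The letters $c,C,C_0,C_1,\dots$ denote positive universal constants, and $\asymp$ is equality up to such constants.

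## 2 Margin and curvature of an entropy

By an **entropy** we mean a continuous concave function $\mathsf H$ on $\triangle^d$ that vanishes at the vertices. It need not be symmetric, separable or strictly concave.

> **Definition 1 (Fenchel-Young loss; Blondel et al., 2019).** The loss of scores $\theta\in\mathbb R^d$ on label $k$ is
> $$L(\theta;k):=\max_{p\in\triangle^d}\{\langle\theta,p\rangle+\mathsf H(p)\}-\theta_k.\tag{1}$$

This loss is convex and non-negative. It depends only on the differences $\theta_j-\theta_k$, is at least as large as each of them, and is non-decreasing and 1-Lipschitz in each. Write $\bar L(\theta;q):=\sum_kq_kL(\theta;k)$. Fenchel duality gives
$$\inf_\theta\bar L(\theta;q)=\mathsf H(q).\tag{2}$$

We measure the entropy created by two operations, adding new labels and averaging two distributions:
$$\Delta_{p,q}(s):=\mathsf H((1-s)p+sq)-(1-s)\mathsf H(p),\qquad \Gamma(p,q):=\mathsf H\Big(\frac{p+q}2\Big)-\frac{\mathsf H(p)+\mathsf H(q)}2.$$

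> **Definition 2 (Margin and curvature at scale $\varepsilon$).** For $0<\varepsilon\le1/2$, let
> $$m(\varepsilon):=\sup_{p\perp q}\frac{\Delta_{p,q}(\varepsilon)}{\varepsilon},\qquad \kappa(\varepsilon):=\sup_{p,q}\frac{\Gamma(p,q)}{\varepsilon+\mathrm{hel}^2(p,q)},\qquad \rho(\varepsilon):=\varepsilon\,\big(m(\varepsilon)+\kappa(\varepsilon)\big),$$
> where $p\perp q$ means that the supports are disjoint. We write $m(0)$ and $\kappa(0)$ for the possibly infinite limits as $\varepsilon\to0$.

**Properties.** The separation margin of $L$ is the smallest lead of $\theta_k$ over all other scores that guarantees $L(\theta;k)=0$. We set it to $\infty$ if no lead suffices. For symmetric, strictly concave entropies, Blondel et al. (2019, Proposition 6) proved that
$$\mathrm{margin}(L)=\sup_p\frac{\mathsf H(p)}{1-\|p\|_\infty}.\tag{3}$$
We call $\mathsf H$ **separable** if $\mathsf H(p)=\sum_jh(p_j)$, with $h$ strictly concave and $h(0)=h(1)=0$.

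> **Proposition 1 (Properties of $m$ and $\kappa$).**
> 1. **Monotonicity.** Both $m$ and $\kappa$ are non-increasing, and $\rho(s)\le2\rho(\varepsilon)$ for $s\le\varepsilon$.
> 2. **New labels.** We have $\max\mathsf H\le m(\varepsilon)$, and $\Delta_{p,q}(s)\le(s+2\varepsilon)\,m(\varepsilon)$ for all $p\perp q$ and $s\in[0,1]$.
> 3. **Separation margin.** If $\mathsf H$ is separable, then $\mathrm{margin}(L)\le m(0)\le3\,\mathrm{margin}(L)$.
> 4. **Mixability.** We have $\kappa(0)<\infty$ iff $\lambda\mathsf H^{\mathrm s}-\mathsf H$ is concave for some $\lambda>0$. In that case $\kappa(0)\le\lambda$.

See §A.1 for the proof. The condition in item 4 is the entropy form of mixability (van Erven et al., 2012), and we call such losses **mixable**.

## 3 Minimax rates of Fenchel-Young losses

An example is a pair $(X,Y)$, where $Y\in\{1,\dots,d\}$ and $X\in\mathbb R^{d\times D}$ holds one feature vector per label. Weights $w\in\mathbb R^D$ give the scores $Xw$. This includes the usual multi-class linear model, with $D$ the number of entries of the weight matrix.

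A learner maps $n$ i.i.d. examples, and possibly a random seed, to a score function $\widehat\theta$. This function need not be linear. Let
$$R(\widehat\theta):=\mathbb E\,L(\widehat\theta(X);Y),\qquad R(w):=\mathbb E\,L(Xw;Y),\qquad R^\star:=\inf_{w\in\mathbb R^D}R(w).$$
Taking $w=0$ shows that $R^\star\le\max\mathsf H$.

> **Definition 3 (Minimax excess risk).** $\mathcal E(n,D)$ is the infimum of all $r$ such that some learner satisfies $\mathbb E R(\widehat\theta)\le R^\star+r$ for every distribution of $(X,Y)$. Similarly, $\mathcal E_\delta(n,D)$ is the infimum of all $r$ such that some learner satisfies $\Pr(R(\widehat\theta)>R^\star+r)\le\delta$ for every distribution.

We can now state the main result.

> **Theorem 1 (Minimax rate of every Fenchel-Young loss).** There are universal constants $c,C,\delta_0>0$ such that the following hold for every $d\ge2$, every entropy on $\triangle^d$, every $D\ge4$ and every $\delta\le\delta_0$.
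> 1. **Expectation.** If $\varepsilon=D/n\le1/2$, then $c\,\rho(\varepsilon)\le\mathcal E(n,D)\le C\rho(\varepsilon)$.
> 2. **High probability.** If $\varepsilon=(D+\log(1/\delta))/n\le1/2$, then $c\,\rho(\varepsilon)\le\mathcal E_\delta(n,D)\le C\rho(\varepsilon)$.
> 3. **Computation.** Suppose that $L$ can be evaluated and that $\rho(\varepsilon)$ is known up to a constant factor. For rational inputs, the first upper bound is attained with a number of arithmetic operations and evaluations of $L$ that is polynomial in $n$, $D$, $d$ and the bit length of the inputs. For the second, the number is polynomial in these and in $1/\delta$.

The learners are described in §4 and §5, and the lower bounds are proved in §A.8.

> **Corollary 1 (Margins and the parametric rate).** Let $\mathsf H$ be separable and $D\ge4$. Then $\mathcal E(n,D)=O(1/n)$ iff $L$ is mixable and has a separation margin. In that case, for all large $n$,
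> $$\mathcal E(n,D)\asymp\big(\mathrm{margin}(L)+\kappa(0)\big)\frac Dn.$$

This is immediate from Theorem 1 and Proposition 1. Combined with Proposition 7 of Blondel et al. (2019), it shows that three properties of a mixable separable loss coincide: **sparse predictions, a separation margin, and the parametric rate**.

**Examples.** The rate is explicit for both families studied by Blondel et al. (2019), as we verify in §A.2.

> **Proposition 2 (Tsallis and norm entropies).** The rates in Table 1 hold uniformly in $\varepsilon$, $d$, $\alpha$ and $r$.

**Table 1: Minimax rates.**

| Loss | $\mathsf H(p)$ | $\rho(\varepsilon)$, up to constants |
|---|---|---|
| Logistic | $-\sum_jp_j\log p_j$ | $\varepsilon\log(d/\varepsilon)$ |
| Tsallis, $1<\alpha\le2$ | $\frac{1-\sum_jp_j^\alpha}{\alpha(\alpha-1)}$ | $\varepsilon\min\{\frac1{\alpha-1},\log\frac d\varepsilon\}$ |
| Sparsemax | $\frac12(1-\sum_jp_j^2)$ | $\varepsilon$ |
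| Norm, $2\le r\le\infty$ | $1-\lVert p\rVert_r$ | $\min\{r\varepsilon,\sqrt\varepsilon\}$ |

The factor $1/(\alpha-1)$ is exactly the separation margin of the Tsallis loss. Norm entropies all have margin 1, so the last row isolates the effect of curvature.

**Label proportions.** The upper bounds also hold for targets $y\in\triangle^d$. Replacing $y$ by a label drawn from it shifts all risks by the same constant.

## 4 Learning with two posterior draws

Dividing $\mathsf H$ by a constant divides the scores and the loss by that constant. In §4 and §5 we therefore fix $\varepsilon\in[D/n,1/2]$, set $\Lambda:=n\varepsilon$, and normalize so that
$$m(\varepsilon)+\kappa(\varepsilon)\le1.$$
The goal is an excess risk of $O(\varepsilon)$.

> **Definition 4 (Feasible loss vector).** A vector $a\in[0,1]^d$ is **$j$-feasible** if $\langle q,a\rangle\ge\mathsf H(q)-j\varepsilon$ for all $q\in\triangle^d$.

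Averages of $j$-feasible vectors are $j$-feasible. By (1), such a vector is realized simply by using its negative as scores:
$$L(-a;k)\le a_k+j\varepsilon\quad\text{for every }k.\tag{4}$$
The next result, proved in §A.3, shows the separate roles of margin and curvature. All operations in it are coordinate-wise.

> **Proposition 3 (Clipping and merging).**
> 1. **The margin allows clipping.** For every $\theta$, the vector $\min\{L(\theta;\cdot),1\}$ is 2-feasible.
> 2. **The curvature rewards disagreement.** If $a$ and $a'$ are $j$-feasible, then
> $$a\odot a':=\frac{a+a'}2-\frac{(a-a')^2}{34}$$
> is $(j+1)$-feasible.

**Transformed losses.** In preparation for §5, we let each example carry a **transform** $\varphi$. This is a convex, non-decreasing, 2-Lipschitz function on $[0,\infty)$ with $\varphi(0)=0$, such that either $\varphi\equiv0$ or $\varphi(1)\ge1/(4n)$. For $Z=(X,Y,\varphi)$, define
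$$f_Z(w):=L(Xw;Y),\qquad g_Z:=\min\{f_Z,1\},\qquad F_Z:=\varphi\circ f_Z,\qquad G_Z:=\varphi\circ g_Z=\min\{F_Z,\varphi(1)\}.$$
Each $F_Z$ is convex. Ordinary examples carry the identity transform.

**Isoperimetry.** We use the Kannan-Lovász-Simonovits (KLS) theorem in the following form. There is a universal $\psi\ge1$ such that every log-concave density $\mu$ with covariance $\Sigma$, and every locally Lipschitz $u$ with median 0 under $\mu$, satisfy
$$\mathbb E_\mu|u|\le\psi\,\mathbb E_\mu\sqrt{\nabla u^\top\Sigma\,\nabla u}.\tag{5}$$
This follows from Bizeul et al. (2026, Theorem 1.1) and the Buser-Ledoux inequality (see Klartag, 2023, Eq. (1.4)). If one uses only the earlier bound of Klartag (2023, Theorem 1.2), our upper bounds hold with $D\sqrt{\log D}$ in place of $D$.

**The posterior.** Given a training set $S$ and a test input $x$, let $\nu_{S,x}$ have density proportional to
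$$\exp\Big(-\beta\sum_{Z\in S}F_Z(w)\Big)\quad\text{on the cube }\|w\|_\infty\le16n^2\chi,\qquad\beta:=\frac1{2000\psi}.$$
To define $\chi$, collect all differences between two rows of a single input, over $x$ and the inputs in $S$. Then $\chi\ge1$ is an upper bound on $\|A^+\|_{\infty\to\infty}$ for every matrix $A$ whose rows are linearly independent vectors from this collection. Any bound that treats all these inputs symmetrically will do. Its size affects the running time but not the risk bound.

> **Proposition 4 (Leave-one-out inequality).** Let $Z_1,\dots,Z_t$ be arbitrary, with $t\le n+1$. Draw $w_i,w_i'$ independently from the posterior with training set $\{Z_j:j\ne i\}$ and test input $X_i$. With $\gamma:=1/544$,
> $$\sum_{i=1}^t\mathbb E\Big[\frac{G_{Z_i}(w_i)+G_{Z_i}(w_i')}2-\gamma\big(G_{Z_i}(w_i)-G_{Z_i}(w_i')\big)^2\Big]\le\inf_{w\in\mathbb R^D}\sum_{i=1}^tF_{Z_i}(w)+C_0\Lambda.$$

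We defer the proof to §A.4.

**The learner.** Draw $w,w'$ independently from $\nu_{S,x}$ and output
$$\widehat\theta(x):=-\Big(\min\{L(xw;\cdot),1\}\odot\min\{L(xw';\cdot),1\}\Big).$$
Apply Proposition 4 to the $n$ training examples together with the test example. Exchangeability, Proposition 3 and (4) give
$$\mathbb ER(\widehat\theta)\le R^\star+\frac{C_0\Lambda}{n+1}+3\varepsilon.$$
This is the upper bound in item 1 of Theorem 1.

**Computing the draws.** Let $V$ be convex and $K$-Lipschitz on a cube of radius $B$. Given an evaluation oracle, the density proportional to $e^{-V}$ can be sampled within total variation $\zeta$ in time polynomial in $D$, $\log(2+KB)$ and $\log(1/\zeta)$ (Lovász and Vempala, 2006). For rational inputs, Cramer's rule gives a valid $\chi$ of polynomial bit length. With $\zeta=1/n$, the left side of Proposition 4 changes by $O(1)$, which we absorb into $C_0$.

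## 5 From expectation to high probability

The excess risk of a nonlinear predictor can be negative, so Markov's inequality does not apply to it. The loss of the best linear model may also have no second moment. We deal with both difficulties by generating a list of candidates and aggregating it.

Let $\Lambda=D+\log(1/\delta)$, and set
$$\ell:=2\log(1/\delta),\qquad\tau:=\frac{\ell}{2\Lambda}\in[1/n,1].$$
A **committee** $\mu$ is a finitely supported distribution over functions from inputs to weights. Given an example, $\mathbb E_\mu$ and $\mathrm{Var}_\mu$ refer to a random member evaluated at its input. A star denotes evaluation at a fixed comparator $w^\star$.

> **Proposition 5 (A list of committees).** There is a randomized procedure that maps $2N\le n$ i.i.d. examples with transforms to $\lceil e^{10\ell}\rceil$ committees, with the following guarantee. For every fixed $w^\star$, with probability at least $1-4e^{-\ell}$, some committee in the list satisfies
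> $$\mathbb E_Z\Big[\mathbb E_\mu G-\frac{\mathrm{Var}_\mu G}{136}-\frac\tau{200}\,\mathbb E_\mu(G-G^\star)^2\Big]\le\mathbb E_ZF^\star+\frac{C_1\Lambda}N.$$

The proof is in §A.5. Merging pays for the variance term. The remaining obstacle is the squared distance from $w^\star$.

If that distance is large, any good committee near $w^\star$ disagrees with $\mu$, and merging the two recovers the loss. Such a committee could be trained from signs that are slightly biased towards $w^\star$. On a subsample of the right size, these signs carry only $O(\ell)$ bits of information, so they can be **guessed**.

To select among the guesses we use a version of Q-aggregation, proved in §A.6.

> **Proposition 6 (Aggregation).** Let $a_i$ be finitely many $[0,1]$-valued functions of $(X,Y)$, with prior weights $\omega_i>0$ summing to at most 1. From $N$ i.i.d. examples, a convex quadratic program computes a distribution $\lambda$ over indices with the following property. For every fixed index $o$ and every $u>0$, with probability at least $1-2e^{-u}$,
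> $$\mathbb E_{X,Y}\,\mathbb E_{i,j\sim\lambda}[a_i\odot a_j]\le\mathbb E_{X,Y}\,a_o+\frac{69\,(\log(1/\omega_o)+u)}N.$$

**The learner.** Let $N$ be the largest power of two with $5N\le n$. Take three disjoint parts of the sample, of sizes $2N$, $2N$ and $N$. Let $\mathrm{hub}(u):=u^2$ for $u\le1$ and $\mathrm{hub}(u):=2u-1$ for $u>1$.

1. Run Proposition 5 on the first part, with identity transforms.
2. For each resulting $\mu$ and each scale $j\in\{0,\dots,\log_2N\}$, draw $\lceil e^{C_2\ell}\rceil$ uniform sign vectors $\sigma$ of length $2N/2^j$. For each $\sigma$, give the first $2N/2^j$ examples of the second part the transforms
$$\varphi_i(u):=\Big(1-\frac{\tau\,\mathbb E_\mu g_{Z_i}+\sigma_i}2\Big)u+\frac\tau4\,\mathrm{hub}(u),\tag{6}$$
and run Proposition 5 on them. Use the same internal randomness for all $\sigma$.
3. For each resulting pair $(\mu,\mu')$, form a candidate: the expected merge of the clipped loss vectors of two independent members of $(\mu+\mu')/2$. The candidates at scale $j$ share the prior weight $2^{-j-1}$ equally.
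4. Aggregate the candidates on the third part, and output the scores $-\mathbb E_{i,j\sim\lambda}[a_i\odot a_j]$.

> **Proposition 7 (Optimal confidence).** For a suitable $C_2$ and $\delta\le1/11$, this learner satisfies $R(\widehat\theta)\le R^\star+C\varepsilon$ with probability at least $1-\delta$.

The proof is in §A.7. There are $\delta^{-O(1)}\log n$ candidates, and each is evaluated at an input with $O(n)$ posterior draws. This completes the upper bounds and the computational claims of Theorem 1.

## 6 Related work

**Fenchel-Young losses.** We use the construction, the two entropy families and the margin formula (3) of Blondel et al. (2019). Van Erven et al. (2012) characterized mixability by curvature relative to the log loss. Our $\kappa(\varepsilon)$ extends that quantity to non-mixable losses, in the spirit of the Hellinger modulus of Donoho and Liu (1991).

**Improper linear prediction.** Hazan et al. (2014) showed that linear predictors cannot attain fast logistic rates without an exponential dependence on norms. Bayesian mixtures reduce this dependence to a logarithm (Kakade and Ng, 2004; Foster et al., 2018). Mourtada and Gaïffas (2022) obtain a $1/n$ rate with a quadratic dependence on norms.

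**Bounds without norms.** For the squared loss with bounded responses, Forster and Warmuth (2002) proved the rate $D/n$ in expectation, and Mourtada et al. (2022) gave a high-probability bound with an extra logarithm. The closest work to ours is that of Qian et al. (2024). They prove an expected excess risk of $O(D\log n/n)$ for binary logistic regression, and first-order bounds for the hinge loss, using constructions that take exponential time in the worst case. Daniely and Shalev-Shwartz (2014) learn separable data with label-dependent features at a cost independent of $d$. Theorem 1 covers every entropy and every number of labels, and it is tight in the entropy as well as in $D$, $n$ and $\delta$.

**Techniques.** Comparing posteriors with and without one example follows the localized analysis of exponential weights (Catoni, 2007; Mourtada et al., 2023). Gao and Qian (2026) give sharp leave-one-out bounds for finite classes and bounded losses. The pairing of a backward and a forward martingale in §A.5 is taken from Aden-Ali et al. (2023), and our thinning of heavy tails is modeled on Catoni (2012). The gain from merging distant predictors goes back to Audibert (2007). Proposition 6 adapts Q-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014). The curvature lower bounds use the methods of Le Cam and Assouad.

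## 7 Conclusion

We showed that a margin and a curvature, measured at the scale $(D+\log(1/\delta))/n$, determine how well linear scores can be matched under any Fenchel-Young loss on the simplex. Among mixable separable losses, those with sparse predictions are exactly those with the parametric rate.

Our constants are large, and the learners are not designed to be practical. The lower bounds use general label-dependent features. For $d>2$, it remains to determine when the special structure of a weight-matrix model permits a smaller rate.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

**Monotonicity and new labels.** The function $\Delta=\Delta_{p,q}$ is concave and non-negative on $[0,1]$, with $\Delta(0)=0$. Hence $\Delta(s)/s$ is non-increasing, and so is $m$. For $p\perp q$ and $s\ge\varepsilon$, this gives $\Delta(s)\le s\,m(\varepsilon)$.

For $s\le\varepsilon$, concavity on $[s,1]$ gives $\Delta(\varepsilon)\ge\frac{1-\varepsilon}{1-s}\Delta(s)\ge\Delta(s)/2$. Thus $\Delta(s)\le2\varepsilon m(\varepsilon)$, and so $s\,m(s)\le2\varepsilon m(\varepsilon)$. By definition, $\kappa(s)$ is non-increasing and $s\kappa(s)$ is non-decreasing.

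Finally, any distribution can be written as $(1-s)e_k+sq$ with $q\perp e_k$ and $s\ge1/2$, by taking $k$ to be its smallest coordinate. Its entropy is $\Delta_{e_k,q}(s)\le m(\varepsilon)$.

**Separation margin.** Write $p=(1-s)e_k+sq$, with $k$ now the largest coordinate. Item 2 gives $\mathsf H(p)\le s\,m(0)$, so $\mathrm{margin}(L)\le m(0)$ by (3).

Conversely, let $M:=\mathrm{margin}(L)$ be finite. By (3), $0\le h(t)\le M\min\{t,1-t\}$, so the concave function $h$ is $M$-Lipschitz. Hence $\Delta_{p,q}(\varepsilon)\le2M\varepsilon+\varepsilon\mathsf H(p)\le3M\varepsilon$.

**Mixability.** Shannon's gap $\Gamma^{\mathrm s}(p,q)$ is the average KL divergence from $p$ and $q$ to their midpoint. The inequalities $\mathrm{hel}^2\le\mathrm{KL}\le\chi^2$ give
$$\tfrac14\mathrm{hel}^2(p,q)\le\Gamma^{\mathrm s}(p,q)\le\sum_j\frac{(p_j-q_j)^2}{2(p_j+q_j)}\le\mathrm{hel}^2(p,q).$$
The claim follows, since $\lambda\mathsf H^{\mathrm s}-\mathsf H$ is concave iff $\Gamma\le\lambda\Gamma^{\mathrm s}$. ∎

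### A.2 Proof of Proposition 2

**Tsallis entropies.** Here $h(t)=(t-t^\alpha)/(\alpha(\alpha-1))$. Since $-h''(t)=t^{\alpha-2}\le1/t$, Proposition 1 gives $\kappa(\varepsilon)\le1$. For $p\perp q$,
$$\mathsf H((1-\varepsilon)p+\varepsilon q)=h(1-\varepsilon)+h(\varepsilon)+(1-\varepsilon)^\alpha\mathsf H(p)+\varepsilon^\alpha\mathsf H(q).$$
Thus $\Delta_{p,q}(\varepsilon)$ is largest when $p$ is a vertex and $q$ is uniform on the other labels. This gives
$$m(\varepsilon)=\frac{h(1-\varepsilon)}\varepsilon+\frac{1-(\varepsilon/(d-1))^{\alpha-1}}{\alpha(\alpha-1)}.$$
The first term lies in $[0,1]$. The second is of order $\min\{1/(\alpha-1),\log(d/\varepsilon)\}\ge1$. The same computation in the limit $\alpha\to1$ covers the logistic loss.

**Norm entropies.** Since $\|(1-\varepsilon)p+\varepsilon q\|_r\ge(1-\varepsilon)\|p\|_r$, we have $m(\varepsilon)\le1$. For finite $r$,
$$\nabla^2\|p\|_r\preceq(r-1)\,\mathrm{diag}(p_j^{r-2})/\|p\|_r^{r-1}\preceq(r-1)\,\mathrm{diag}(1/p_j),$$
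so $\kappa(\varepsilon)\le r-1$. Also $\Gamma(p,q)\le\|p-q\|_1/2\le\mathrm{hel}(p,q)$, so $\kappa(\varepsilon)\le1/(2\sqrt\varepsilon)$.

For the lower bound, let $t=\max\{1/r,\sqrt\varepsilon/2\}$. On two labels, take $p=(\frac12+t,\frac12-t)$ and $q=(\frac12-t,\frac12+t)$. Then $\Gamma(p,q)\ge\frac12+t-\frac122^{1/r}\ge t/2$ and $\varepsilon+\mathrm{hel}^2(p,q)\le12t^2$. Hence $\kappa(\varepsilon)\ge1/(24t)$. ∎

### A.3 Proof of Proposition 3

**Clipping.** Let $a=\min\{L(\theta;\cdot),1\}$. Write $q=(1-s)p+sp'$, where $p$ is supported on the unclipped labels and $p'$ on the clipped ones. If $s=1$, then $\langle q,a\rangle=1\ge\mathsf H(q)$. Otherwise, (2) and Proposition 1 give
$$\langle q,a\rangle\ge(1-s)\mathsf H(p)+s\ge\mathsf H(q)-2\varepsilon.$$

**Merging.** The merged vector lies in $[0,1]^d$ because $(a-a')^2\le a+a'$. Fix $q$ and set
$$u=a-a',\qquad\bar u=\langle q,u\rangle,\qquad v=\langle q,(u-\bar u)^2\rangle,\qquad z=(u-\bar u)/8.$$
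The distributions $p=q(1-z)$ and $p'=q(1+z)$ have midpoint $q$, and $\mathrm{hel}^2(p,p')\le2\langle q,z^2\rangle=v/32$. Using $\kappa(\varepsilon)\le1$ and then feasibility,
$$2\mathsf H(q)\le\langle p,a\rangle+\langle p',a'\rangle+2j\varepsilon+2\varepsilon+\frac v{16}=\langle q,a+a'\rangle+2j\varepsilon+2\varepsilon-\frac v{16}.$$
Let $e=\langle q,a\rangle-\mathsf H(q)+j\varepsilon\ge0$, and define $e'$ likewise. The display says that $v\le16(e+e')+32\varepsilon$. Moreover, $\bar u^2\le|\bar u|=|e-e'|\le e+e'$. Therefore
$$\langle q,a\odot a'\rangle=\mathsf H(q)-j\varepsilon+\frac{e+e'}2-\frac{v+\bar u^2}{34}\ge\mathsf H(q)-(j+1)\varepsilon.\qquad∎$$

### A.4 Proof of Proposition 4

We first bound the effect of adding one convex loss to a posterior.

> **Lemma 1.** Let $\nu$ be a log-concave density on a convex body, and let $f:\mathbb R^D\to[0,\infty)$ be convex. Let $\pi\propto e^{-f}\nu$ have mean $\bar w$, and define
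> $$\mathrm{lev}:=\mathbb E_\pi\big[f(\bar w)-f(W)-\langle\nabla f(W),\bar w-W\rangle\big].$$
> If $0\le b\le1/(1000\psi)$ and $g=\min\{f,b\}$, then
> $$\mathbb E_\nu g-3\,\mathrm{Var}_\nu g\le\mathbb E_\pi f+\mathrm{lev}.$$

**Proof of the lemma.** The integrand in $\mathrm{lev}$ is non-negative by convexity. We may assume $\mathbb E_\pi f+\mathrm{lev}<b$, as the claim is trivial otherwise. Then $f(\bar w)<b$ and $\pi(f>1)<b$. The measure $\tilde\nu:=e^f\pi$ is a multiple of $\nu$. Let $T:=\tilde\nu(f>2)$. We claim that
$$T\le119\psi\,\big(\mathrm{lev}+2\pi(f>1)\big)<1/2.\tag{7}$$

*Truncation.* Level sets of $f$ above its infimum are null. So there is $M\in[2,\infty]$ with $\tilde\nu(2<f\le M)=\min\{T,1/2\}$. Since $e^u\le1+4u$ on $[0,2]$,
$$\tilde\nu(f\le M)\le\tfrac32+4b,\qquad\tilde\nu(f\le1)\ge1-b.$$
Let $\mu$ be the normalized restriction of $\tilde\nu$ to the convex set $\{f\le M\}$, and let $\Sigma$ be its covariance. Then $\mu$ is log-concave, $\mu(f\le1)>1/2$, and $\mu\ge\pi/2$ on $\{f\le M\}$.

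*Gradients.* Let $w$ be a point of differentiability with $1<f(w)<2$. Put $v=\nabla f(w)$ and $r=r(w):=\langle v,w-\bar w\rangle$. Convexity gives $r\ge1-b$.

The variable $U:=\langle v,w-W\rangle$ satisfies $U\ge f(w)-f(W)$. Thus $U\ge0$ whenever $f(W)\le1$. Also, $U+f(W)$ is non-negative with $\pi$-mean at most $r+b$, so $\pi(U>4r)\le1/3$. It follows that
$$\mu(0\le U\le4r)\ge\tfrac12\big(1-\tfrac13-b\big)\ge\tfrac14.$$
Under $\mu$, the variable $U$ is log-concave. Its density is therefore at most the inverse of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). Hence $\sqrt{v^\top\Sigma v}\le16\,r(w)$.

*Isoperimetry.* Apply (5) to $u=\min\{(f-1)_+,1\}$, and multiply by $\tilde\nu(f\le M)$:
$$\min\{T,1/2\}\le16e^2\psi\,\mathbb E_\pi\big[r(W)\,\mathbf 1\{1<f<2\}\big].$$
Where $f<2$, the quantity $r(W)$ exceeds the integrand of $\mathrm{lev}$ by at most 2. So the right side is at most $119\psi(\mathrm{lev}+2\pi(f>1))\le238\psi b<1/2$. This proves (7). In particular, $\tilde\nu$ has mass at most 2, so $\pi\le2\nu$.

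*Conclusion.* Let $\bar g=\mathbb E_\nu g$ and $s=\mathbb E_\pi(f-g)$. Since $\mathbb E_\pi[e^f(g-\bar g)]=0$,
$$\bar g-\mathbb E_\pi g=\mathbb E_\pi\big[(e^{g-\bar g}-1)(g-\bar g)\big]+e^{-\bar g}\,\mathbb E_\pi\big[(e^f-e^g)(g-\bar g)\big].$$
The first term is at most $e^b\,\mathbb E_\pi(g-\bar g)^2\le3\mathrm{Var}_\nu g$. The second is at most $b(e^2s+T)$. By (7) and $\pi(f>1)\le s/(1-b)$, this is at most $s+\mathrm{lev}$. ∎

**Summing over examples.** All $t$ leave-one-out posteriors $\nu_i$ live on the same cube $\mathcal W$. Let $V=\beta\sum_iF_{Z_i}$, and let $\pi\propto e^{-V}$ on $\mathcal W$ have mean $\bar w$. For $z\in\mathcal W$, the vector field $(w-z)e^{-V(w)}$ has non-negative outward flux. The divergence theorem gives
$$\mathbb E_\pi\langle\nabla V(W),W-z\rangle\le D.$$
By convexity, $V(\bar w)\le\mathbb E_\pi V\le V(z)+D$.

Apply Lemma 1 to $\nu_i$, with $f=\beta F_{Z_i}$ and $b=\beta\varphi_i(1)\le2\beta$. The right sides sum to
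$$V(\bar w)+\mathbb E_\pi\langle\nabla V(W),W-\bar w\rangle\le\min_{\mathcal W}V+2D.$$
Dividing by $\beta$,
$$\sum_i\big(\mathbb E_{\nu_i}G_{Z_i}-3\beta\,\mathrm{Var}_{\nu_i}G_{Z_i}\big)\le\min_{\mathcal W}\sum_iF_{Z_i}+4000\psi D.$$
Since $3\beta\le2\gamma$, the left side dominates that of the proposition.

**Removing the cube.** The point $0\in\mathcal W$ has total loss at most $2t\le4n$. So it suffices to consider $w$ with $\sum_iF_{Z_i}(w)\le4n$. Then $f_{Z_i}(w)\le16n^2$ whenever $\varphi_i\not\equiv0$. For these $i$ and all labels $j$, let $z_{ij}(w):=(X_iw)_j-(X_iw)_{Y_i}$, and consider the constraints
$$z_{ij}(w')\le\max\{z_{ij}(w),-1\}.$$
They define a non-empty polyhedron, with right-hand sides in $[-1,16n^2]$. A minimal face of it is an affine space $\{Aw'=c\}$ given by linearly independent constraints. Thus the polyhedron contains the point $w'=A^+c\in\mathcal W$.

Raising the differences below $-1$ to $-1$ increases (1) by at most $2\varepsilon$. Indeed, suppose that $p$ puts mass $s$ on the raised labels. By item 2 of Proposition 1, its new objective value is at most $(1-s)f_{Z_i}(w)+(s+2\varepsilon)-s$. Therefore $\sum_iF_{Z_i}(w')\le\sum_iF_{Z_i}(w)+4\varepsilon t$. Since $4\varepsilon t\le8\Lambda$ and $D\le\Lambda$, the proposition follows. ∎

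### A.5 Proof of Proposition 5

The next lemma is a standard importance-sampling estimate.

> **Lemma 2 (Guessing biased signs).** Let $Z_1,\dots,Z_K$ be i.i.d. Given them, let $\sigma_i\in\{\pm1\}$ be independent with means $u(Z_i)$, where $K\,\mathbb Eu^2\le A$. Suppose that an event, depending on the examples, the signs and an independent seed, has probability at least $1-\delta_1$. Then with probability at least $1-\delta_1-e^{-\ell}$, it holds for at least one of $T\ge e^{A+2\ell}$ independent uniform sign vectors.

**Proof of the lemma.** Let $p_0$ be the probability of the event under uniform signs, given the examples and the seed. All $T$ guesses fail with probability $\mathbb E(1-p_0)^T$. The likelihood ratio $\prod_i(1+\sigma_iu(Z_i))$ has second moment at most $e^A$ under uniform signs. Split according to whether the biased signs succeed, and apply Cauchy-Schwarz:
$$\mathbb E(1-p_0)^T\le\delta_1+\big(e^A\,\mathbb E[p_0(1-p_0)^{2T}]\big)^{1/2}\le\delta_1+\sqrt{e^A/T}.\qquad∎$$

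**The procedure.** Given signs $\sigma_1,\dots,\sigma_{2N}$, replace $\varphi_i$ by 0 whenever $\sigma_i=-1$. For each $t\in\{N+1,\dots,2N\}$, use a fresh seed to define two independent posterior draws $w_t(x),w_t'(x)$ from the first $t-1$ thinned examples. The committee is uniform on these $2N$ functions. Repeat this for $\lceil e^{10\ell}\rceil$ uniform sign vectors, keeping the same seeds.

**Biased signs.** We may assume $\mathbb EF^\star<\infty$. Let $s:=F^\star-G^\star\ge0$. If $\mathbb Es=0$, set $\lambda=0$. Otherwise choose $\lambda>0$, by continuity, so that
$$\mathbb E[\lambda s-1+e^{-\lambda s}]=2\ell/N.$$
Suppose that each example is kept with probability $e^{-\lambda s}/2$. The signs then have mean $e^{-\lambda s}-1$. Since $(1-e^{-x})^2\le2(x-1+e^{-x})$ for $x\ge0$, Lemma 2 applies with $A=8\ell$. It suffices to prove the bound for these biased signs with probability $1-3e^{-\ell}$. The thinned examples are still i.i.d.

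For an example $Z$, let $G,G'$ be its clipped losses at $w_t,w_t'$, and set
$$U_t(Z):=\frac{G+G'}2-G^\star-\gamma(G-G')^2,\qquad v_t(Z):=\frac{(G-G^\star)^2+(G'-G^\star)^2}2.$$
Clipped losses lie in $[0,2]$, so $|U_t|\le3$, $v_t\le4$ and $U_t^2\le3v_t$. Let $\tilde U_t$, $\tilde v_t$ and $\tilde s_t$ denote the values at the $t$-th thinned example, and let $\eta:=\tau/2000$.

**Backward martingale.** Let $\mathcal G_t$ be generated by the unordered collection of the first $t$ thinned examples, together with all later examples and seeds. Given $\mathcal G_t$, the $t$-th example is uniform in that collection. Proposition 4 gives
$$\mathbb E[\tilde U_t\mid\mathcal G_t]\le r_t:=\frac1t\Big(C_0\Lambda+\sum_{i\le t}\tilde s_i\Big).$$
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the variable $\exp(\eta(\tilde U_t-3\eta\tilde v_t-r_t))$ has conditional mean at most 1. It is measurable with respect to $\mathcal G_{t-1}\supseteq\mathcal G_t$. So the product over $t$ has mean at most 1, and with probability at least $1-e^{-\ell}$,
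$$\sum_t(\tilde U_t-3\eta\tilde v_t)\le\sum_tr_t+\ell/\eta.\tag{8}$$

**Heavy tails.** We have $\sum_tr_t\le C_0\Lambda+\sum_ic_i\tilde s_i$, where $c_i:=\sum_{t=\max\{i,N+1\}}^{2N}1/t\le1$ and $\sum_ic_i=N$. By convexity of the exponential,
$$\mathbb Ee^{\lambda c_i\tilde s_i}-1\le c_i\,\mathbb E[e^{\lambda\tilde s_i}-1]=\frac{c_i}2\,\mathbb E[1-e^{-\lambda s}].$$
If $\lambda>0$, its definition then gives $\mathbb E\exp(\lambda\sum_ic_i\tilde s_i)\le\exp(\lambda N\mathbb Es/2-\ell)$. So with probability at least $1-e^{-\ell}$,
$$\sum_tr_t\le C_0\Lambda+N\,\mathbb Es/2.\tag{9}$$
If $\lambda=0$, this holds almost surely.

**Forward martingale.** Let $\mathbb E_t$ denote expectation over the $t$-th thinned example, given the earlier ones and the seeds. We have $(\tilde U_t-3\eta\tilde v_t)^2\le7\tilde v_t$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence
$$\mathbb E_t\,e^{-\eta(\tilde U_t-3\eta\tilde v_t)}\le\exp\big(-\eta\,\mathbb E_t[\tilde U_t-10\eta\tilde v_t]\big).$$
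So with probability at least $1-e^{-\ell}$,
$$\sum_t\mathbb E_t[\tilde U_t-10\eta\tilde v_t]\le\sum_t(\tilde U_t-3\eta\tilde v_t)+\ell/\eta.\tag{10}$$

**Undoing the thinning.** Where $s>0$, we have $G^\star=\varphi(1)$, and so $U_t\le0$. Consequently,
$$\mathbb E_t[\tilde U_t-10\eta\tilde v_t]=\tfrac12\mathbb E_Z\big[e^{-\lambda s}(U_t-10\eta v_t)\big]\ge\tfrac12\mathbb E_Z[U_t-10\eta v_t].$$
Combining (8)–(10) with $\ell/\eta=4000\Lambda$ gives
$$\frac1N\sum_t\mathbb E_Z\Big[U_t-\frac\tau{200}v_t\Big]\le\mathbb Es+\frac{C_1\Lambda}N,\qquad C_1:=2C_0+16000.$$
Finally, the average of $\gamma(G-G')^2$ over $t$ is at most $4\gamma\,\mathrm{Var}_\mu G=\mathrm{Var}_\mu G/136$. Adding $\mathbb EG^\star$ to both sides completes the proof. ∎

### A.6 Proof of Proposition 6

Write $P$ and $P_N$ for population and empirical means. Let $b_i:=\log(1/\omega_i)$ and $\eta:=1/68$. Choose $\lambda$ to minimize the convex quadratic
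$$\mathbb E_{i\sim\lambda}\Big[P_Na_i+\frac{69b_i}N\Big]-\frac\eta2\,\mathbb E_{i,j\sim\lambda}P_N(a_i-a_j)^2.$$
The derivative towards the vertex $o$ is non-negative, so
$$\mathbb E_{i}P_N\big[a_i-a_o+\eta(a_i-a_o)^2\big]-\eta\,\mathbb E_{i,j}P_N(a_i-a_j)^2+\frac{69\,\mathbb E_ib_i}N\le\frac{69b_o}N.\tag{11}$$
Use $e^{x-x^2}\le1+x$ at $x=-\eta(a_i-a_o)$, and $e^x\le1+2x$ at $x=(a_i-a_j)^2$. Markov's inequality and weighted union bounds show that, with probability at least $1-2e^{-u}$, all $i,j$ satisfy
$$P(a_i-a_o)\le P_N\big[a_i-a_o+\eta(a_i-a_o)^2\big]+\frac{68(b_i+u)}N,$$
$$P_N(a_i-a_j)^2\le2P(a_i-a_j)^2+\frac{b_i+b_j+u}N.$$
Substituting into (11) gives $\mathbb E_iP(a_i-a_o)-2\eta\,\mathbb E_{i,j}P(a_i-a_j)^2\le69(b_o+u)/N$. This is the claim, since $2\eta=1/34$. ∎

### A.7 Proof of Proposition 7

Fix $w^\star$ with $R(w^\star)\le R^\star+\varepsilon$. For a committee $\mu$, define
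$$E_\mu:=\mathbb E_Z\mathbb E_\mu g-R(w^\star),\qquad S_\mu:=\mathbb E_Z\mathrm{Var}_\mu g,\qquad V_\mu:=\mathbb E_Z\mathbb E_\mu(g-g^\star)^2.$$

**First committee.** By Proposition 5, with probability at least $1-4e^{-\ell}$, step 1 produces a committee $\mu$ with
$$E_\mu-S_\mu/34\le\tau V_\mu/200+C_1\Lambda/N.\tag{12}$$
Condition on step 1 and fix such a $\mu$. Let $j$ be the largest non-negative integer with $2^jC_1\Lambda/N\le\tau V_\mu/420$, or let $j=0$ if there is none. Since $\tau V_\mu\le1$, the number $N':=N/2^j$ is a positive integer. In both cases,
$$N'\tau V_\mu<840\,C_1\Lambda.\tag{13}$$

**Second committee.** Consider signs with means $u(Z):=\tau(g^\star-\mathbb E_\mu g)\in[-1,1]$. By (13),
$$2N'\,\mathbb Eu^2\le2N'\tau^2V_\mu\le840\,C_1\ell.$$
The functions (6) are valid transforms, because their linear coefficient lies in $[0,3/2]$ and $1/n\le\tau\le1$. Under the biased signs, that coefficient has mean $1-\tau g^\star/2$. Averaging over the sign therefore gives
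$$\mathbb E_\sigma G=g+\frac\tau4(g-g^\star)^2-\frac\tau4(g^\star)^2,\qquad\mathbb E_\sigma F^\star=f^\star-\frac\tau4(g^\star)^2.$$
The second identity is checked separately for $f^\star\le1$ and $f^\star>1$. As transforms are 2-Lipschitz, we also have $\mathrm{Var}\,G\le4\,\mathrm{Var}\,g$ and $(G-G^\star)^2\le4(g-g^\star)^2$.

Apply Proposition 5 under the biased signs, and then Lemma 2 with $C_2:=840C_1+2$. With probability at least $1-5e^{-\ell}$, step 2 produces at scale $j$ a committee $\mu'$ with
$$E_{\mu'}-S_{\mu'}/34\le-\tau V_{\mu'}/5+C_1\Lambda/N'.\tag{14}$$

**Merging them.** Let $g$ and $g'$ come from independent members of $\mu$ and $\mu'$, and set $Q:=\mathbb E(g-g')^2$. Then $Q\ge0$ and $Q\ge V_\mu/2-V_{\mu'}$, so $Q\ge\tau(V_\mu/2-V_{\mu'})$.

The candidate $a$ built from this pair equals the mean of the clipped loss under $(\mu+\mu')/2$, minus $1/17$ of its variance. That variance has expectation $(S_\mu+S_{\mu'}+Q)/4$. By (12) and (14),
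$$\mathbb Ea-R(w^\star)=\frac{E_\mu+E_{\mu'}}2-\frac{S_\mu+S_{\mu'}+Q}{68}\le\frac{2^jC_1\Lambda}N-\frac{\tau V_\mu}{210}\le\frac{(2-2^j)\,C_1\Lambda}N.$$
The last step holds in both cases of the definition of $j$.

**Aggregating.** The prior weight $\omega$ of this candidate satisfies $\log(1/\omega)\le2^j+C\ell$. Since $C_1\Lambda\ge69$, the negative term above cancels the cost $69\cdot2^j/N$ in Proposition 6. With probability at least $1-2e^{-\ell}$, the aggregate thus has mean at most $R(w^\star)+C\Lambda/N$.

The aggregate is 4-feasible by Proposition 3, and $N>n/10$. So (4) gives the claimed risk. The total failure probability is at most $11e^{-\ell}=11\delta^2\le\delta$. ∎

### A.8 Proof of the lower bounds in Theorem 1

We no longer normalize $\mathsf H$. We use two families of distributions. Each involves a tolerance $\xi>0$, which we send to 0.

**Hidden exceptions.** Fix $p\perp q$, $s\in(0,1/2]$ and an integer $B\ge1$ with $1+3B\le D$. By (2), choose $\theta^\circ$ with $\bar L(\theta^\circ;p)\le\mathsf H(p)+\xi$. Since $\mathsf H$ is continuous and vanishes at the vertices, there is $T>0$ with $L(\theta^\circ+Te_k;k)\le\xi$ for all $k$. Fix an integer $J\ge T/\xi$.

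For $b\le B$ and $j\le J$, define an input $x_{b,j}$ as follows. Its first column is $\theta^\circ$. In three columns reserved for block $b$, each row $k\in\mathrm{supp}(q)$ contains $(1,u_{jk},u_{jk}^2)$, where $u_{jk}:=jd+k$. All other entries are zero.

Each block has a hidden pair $(j_b,k_b)$ with $k_b\in\mathrm{supp}(q)$. To generate an example, draw $b$ uniformly. With probability $s$, output the exception $(x_{b,j_b},k_b)$. Otherwise draw $j$ uniformly and output $x_{b,j}$ with a label from $p$.

Give the first column weight 1, and choose the weights of block $b$ to realize the polynomial $T(1-(u-u_{j_bk_b})^2)$. This adds $T$ to the score of the hidden pair. It adds a non-positive amount to the other scores in $\mathrm{supp}(q)$, and nothing to those in $\mathrm{supp}(p)$. Hence
$$R^\star\le(1-s)\big(\mathsf H(p)+\xi+T/J\big)+s\xi\le(1-s)\mathsf H(p)+2\xi.\tag{15}$$
A predictor with scores $\theta_j$ at $x_{b,j}$ has, on block $b$, the conditional risk
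$$\frac{1-s}J\sum_j\bar L(\theta_j;p)+s\,L(\theta_{j_b};k_b)\ \ge\ (1-s)\mathsf H(p).\tag{16}$$
Under the prior, the hidden pairs are independent, with $j_b$ uniform and $k_b\sim q$ drawn independently.

**Hidden bits.** Fix any $p,q$, an integer $B\le D/2$ and $a\le1/B$. Input $x_b$ has mass $a$, and its label distribution is $p$ or $q$ according to a hidden bit. It has two columns of its own, holding $\xi$-optimal scores for $p$ and for $q$, and is zero elsewhere. The remaining mass is on the zero input, whose label distribution maximizes $\mathsf H$.

Then $R^\star$ is within $\xi$ of the Bayes risk. By (2), every $\theta$ satisfies
$$\big[\bar L(\theta;p)-\mathsf H(p)\big]+\big[\bar L(\theta;q)-\mathsf H(q)\big]\ge2\Gamma(p,q),\tag{17}$$
and both brackets are non-negative. If two sample distributions $P_0,P_1$ differ in one bit, Le Cam's inequality gives
$$\int\min\{dP_0,dP_1\}\ge\tfrac12\big(1-a\,\mathrm{hel}^2(p,q)/2\big)^{2n}.\tag{18}$$

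**Lower bound in expectation.** Let $\varepsilon=D/n$. For hidden exceptions, take $B=\lfloor(D-1)/3\rfloor\ge D/6$ and $s=B/(2n)$. With probability at least $1-ns/B=1/2$, the sample contains no exception from block $b$. Given this event, the predictor is independent of $(j_b,k_b)$, so the mean of (16) is at least $\mathsf H((1-s)p+sq)$. With (15), this gives
$$\mathcal E(n,D)\ge s\,m(s)/2\ge\varepsilon\,m(\varepsilon)/24.$$
For hidden bits, take $B=\lfloor D/2\rfloor\ge D/3$ and $a=1/(n(\varepsilon+\mathrm{hel}^2(p,q)))$. The overlap (18) is at least $1/8$. Averaging (17) over uniform bits gives an excess risk of at least $Ba\Gamma(p,q)/8-\xi$. Hence $\mathcal E(n,D)\ge\varepsilon\kappa(\varepsilon)/24$. Together, these bounds yield $\mathcal E(n,D)\ge\rho(\varepsilon)/48$.

**The confidence term.** Suppose that a learner has excess risk at most $r$ with probability $1-\delta$ under every distribution, where $\delta\le e^{-4}$. Set $s:=\log(1/\delta)/(4n)$. Then $1/n\le s\le1/8$ and $(1-s)^n\ge\sqrt\delta>4\delta$.

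Use one hidden bit, with $a=s/(s+\mathrm{hel}^2(p,q))$. The overlap (18) is at least $(1-s)^n/2>2\delta$. So some predictor has excess risk at most $r$ under both distributions, and (17) gives $r\ge s\kappa(s)$.

Next, use hidden exceptions with $B=1$. Each of these distributions dominates $1-s$ times the same exception-free distribution. Run the learner on an exception-free sample. For each hidden pair, it fails with probability at most $\delta/(1-s)^n\le1/4$. Hence one fixed predictor succeeds on a set $\mathcal S$ of hidden pairs with prior mass at least $3/4$.

Let $r':=r+2\xi$ and $t_j:=(1-s)(\bar L(\theta_j;p)-\mathsf H(p))\ge0$. By (15) and (16), the average of the $t_j$ is at most $r'$, and $sL(\theta_j;k)\le r'$ for $(j,k)\in\mathcal S$. At least half of the indices $j$ have $q(\mathcal S_j)\ge1/2$, where $\mathcal S_j:=\{k:(j,k)\in\mathcal S\}$. One of them has $t_j\le2r'$.

For this $j$, let $q_1:=q(\cdot\mid\mathcal S_j)$ and $q_2:=2q-q_1$. Both are distributions supported in $\mathrm{supp}(q)$. By (2), $\Delta_{p,q_1}(s)\le3r'$, while $\Delta_{p,q_2}(s)\le s\,m(s)$ by definition. The mixtures $(1-s)p+sq_1$ and $(1-s)p+sq_2$ are at squared Hellinger distance at most $2s$. Therefore
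$$\Delta_{p,q}(s)\le\tfrac12\big(3r'+s\,m(s)\big)+3s\kappa(s).$$
Taking the supremum over $p\perp q$ gives $s\,m(s)\le3r+6s\kappa(s)\le9r$. So $\rho(s)\le10r$, and Proposition 1 yields
$$\rho(1/n)\le20r,\qquad\rho\big(\log(1/\delta)/n\big)\le40r.\tag{19}$$

**The dimension term.** We build a learner for $3n$ examples. Run the given learner on the first $n$, and the learner of §4 on the next $n$. The two runs are independent, so the smaller of their excess risks has mean at most $r+C\delta\rho(D/n)$.

Now normalize $\mathsf H$ at scale $1/n$, clip both predictors by Proposition 3, and aggregate them on the last $n$ examples by Proposition 6. Integrating the tail bound and using (4), this costs at most $C\rho(1/n)$ in the original units. The lower bound in expectation then gives
$$\frac{\rho(D/n)}{144}\le\mathcal E(3n,D)\le r+C\delta\rho(D/n)+C\rho(1/n).$$
For a small enough universal $\delta_0$, this and (19) imply $\rho(D/n)\le Cr$. Finally, since $m+\kappa$ is non-increasing,
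$$\rho\Big(\frac{D+\log(1/\delta)}n\Big)\le\rho\Big(\frac Dn\Big)+\rho\Big(\frac{\log(1/\delta)}n\Big)\le Cr.\qquad∎$$
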